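# Smoothed Complexity of Stability and $\mathcal H_\infty$-Norms for Retarded Systems with a Fixed Number of Arbitrarily Long Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gain curve of a delay system can have a number of peaks proportional to the longest delay. We show that, for retarded systems with any fixed number of delays, the highest peak can be certified without inspecting them all, in the sense of smoothed analysis. The delays are arbitrary, and the matrix entries are independent bounded random variables with bounded densities. We first bound the probability of being stable with stability radius at most $\delta$ by a power of $\delta$ times a polynomial in the order and the density bound, uniformly over all real delays. We then give algorithms that never return a wrong answer. For rational delays, with high probability, they decide stability and compute the $\mathcal H_\infty$-norm globally in time polynomial in the order, the density bound, and the number of *digits* of the delays. The dependence on the accuracy $\varepsilon$ is polynomial in $\log(1/\varepsilon)$ for complex entries and in $1/\varepsilon$ for real entries. In the worst case, high-accuracy computation of the norm is NP-hard for one fixed stable system with two delays.

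## 1 Introduction

The subject of this paper is the retarded system

$$
x'(t)=A_0x(t)+\sum_{j=1}^kA_jx(t-\tau_j)+Bu(t),\qquad y(t)=Cx(t), \tag{1}
$$

with delays $\tau_1,\dots,\tau_k>0$ and transfer function

$$
H(s)=CD(s)^{-1}B,\qquad D(s)=sI-A_0-\sum_{j=1}^k e^{-s\tau_j}A_j .
$$

Here $A_j\in\mathbb F^{n\times n}$, $B\in\mathbb F^{n\times m}$ and $C\in\mathbb F^{p\times n}$, where $m,p\le n$ and $\mathbb F$ is $\mathbb R$ or $\mathbb C$. The number $k\ge1$ is fixed. The letter $c$ denotes positive constants that depend only on $k$ and may change from line to line.

The *coordinates* of the system are the entries of these matrices if $\mathbb F=\mathbb R$, and their real and imaginary parts if $\mathbb F=\mathbb C$. After rescaling time, input and output, we may assume that they lie in $[-1,1]$. With $a:=2(k+1)n$ we then have $\sum_j\|A_j\|\le a$ and $\|B\|,\|C\|\le2n$, and

$$
|s|-a\le\sigma_{\min}(D(s))\le\|D(s)\|\le|s|+a\qquad(\operatorname{Re}s\ge0). \tag{2}
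$$

For $\xi\ge0$ define

$$
\rho(\xi):=\min\{\sigma_{\min}(D(s)) : \operatorname{Re}s\ge\xi\}.
$$

The system is exponentially stable exactly when $\rho(0)>0$. In that case $\rho(0)$ is its stability radius with respect to complex perturbations of $A_0$, and

$$
\|H\|_\infty:=\|H\|_{\mathcal H_\infty}=\|H\|_{\mathcal L_\infty}=\max_{\omega\in\mathbb R}\|H(\mathrm i\omega)\|.
$$

### 1.1 Motivation

A robustness guarantee needs an upper bound on $\|H\|_\infty$, and a local maximum of the gain gives only a lower bound. In our normalization, $\tau_{\max}=\max_j\tau_j$ compares the longest delay with the fastest internal time scale. The gain can have on the order of $\tau_{\max}$ local maxima per unit of frequency. This is exponential in the length of the input, and it persists however far the order $n$ is reduced.

We ask whether a global method has to pay for all these peaks. We use smoothed analysis [18], in the bounded-density form of [4]. For $\varphi\ge1$, a system is **$\varphi$-random** if its coordinates are independent random variables in $[-1,1]$ with densities at most $\varphi$. For example, an adversary may prescribe an interval of length $1/\varphi$ for each coordinate, from which it is drawn uniformly. The delays are not perturbed.

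### 1.2 Literature

Without delays, the level-set methods of [5, 6] are globally convergent. Aliyev, Benner, Mengi, Schwerdtner and Voigt [1] introduced a greedy subspace method for large-scale functions $C(s)D(s)^{-1}B(s)$, including delay systems, and proved a local superlinear rate. They also showed that it can miss the highest peak. They solve their reduced delay problems by the method of [14], which needs a frequency interval and a curvature bound. That curvature can grow like $\tau_{\max}^2$.

Other methods for the norm use a spectral discretization [15] or a certified frequency grid [2]. Finite stability criteria can be obtained by polynomial approximation over the delay interval [3]. These approaches resolve the delay interval or the oscillations it causes, so their size grows with the delays. Treating the phases $e^{-\mathrm i\omega\tau_j}$ as independent variables is classical, see [11], and asymptotic spectra for hierarchically separated long delays are described in [17]. Toker and Özbay [19] proved NP-hardness of delay-independent and interval stability when the number of delays is part of the input. We know of no earlier smoothed bound for stability or the $\mathcal H_\infty$-norm that is polynomial in the digits of several delays.

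Probabilistic bounds on condition numbers usually estimate the volume of a tube around the ill-posed problems [7, 9]. Applied to the systems with a characteristic root on the imaginary axis, this cannot give a bound uniform in the delays. Indeed, for the scalar equation $x'(t)=a_0x(t)+a_1x(t-\tau)$ with $|a_1|>|a_0|$, the minimum of $|D(\mathrm i\omega)|$ tends to zero as $\tau\to\infty$. Any fixed tube therefore eventually covers an open set of systems that does not depend on its width.

### 1.3 Contributions and Outline

For $\varphi$-random retarded systems and fixed $k$, we prove the following.

- **Stable systems are robustly stable, uniformly in the delays.** For all real delays, $\mathbb P(0<\rho(0)\le\delta)\le cn^c\varphi\,\delta^{1/c}$ (Theorem 3.3(i)).
- **Stability has polynomial smoothed complexity.** For rational delays of total bit length $L$, it is decided in time polynomial in $n,\varphi,1/\vartheta$ and $L$, with probability at least $1-\vartheta$ (Theorem 3.3(ii)).
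- **The same holds for the global $\mathcal H_\infty$-norm of stable systems.** Accuracy $\varepsilon$ costs a further factor polynomial in $\log(1/\varepsilon)$ over $\mathbb C$, and polynomial in $1/\varepsilon$ over $\mathbb R$ (Theorem 3.5).

Our bounds on the number of computations with $n\times n$ matrices do not involve the delays at all.

Two facts drive the proofs. For a stable system, $\rho(\xi)$ cannot drop abruptly as $\xi$ decreases along a suitable grid. For a random system, the values of $\rho$ on this grid are likely to avoid a whole range of magnitudes. The location of that range depends on the arithmetic of the delays, but it is always one of $k+1$ candidates.

Section 2 presents the algorithms, and Section 3 analyzes them. Section 4 shows that the high-accuracy bound does not extend to all inputs unless $\mathrm P=\mathrm{NP}$.

## 2 Our Approach

For $\xi\ge0$ and $x=(x_0,\dots,x_k)\in\mathbb R^{k+1}$, define the lifted functions

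$$
\widehat D(\xi,x):=(\xi+2\pi\mathrm ix_0)I-A_0-\sum_{j=1}^ke^{-\xi\tau_j}e^{-2\pi\mathrm ix_j}A_j,\qquad \widehat H(x):=C\widehat D(0,x)^{-1}B.
$$

The first and second $x$-derivatives of $\widehat D$ are bounded by $cn$, whatever the delays are. The oscillation has moved into the additive group

$$
G:=\{x\in\mathbb R^{k+1}: x_j-\tau_jx_0\in\mathbb Z\text{ for }j=1,\dots,k\}.
$$

For $x\in G$ we have $\widehat D(\xi,x)=D(\xi+2\pi\mathrm ix_0)$. Every frequency with $|\omega|\le2\pi\Omega$ is represented by a point of $G$ in the box $Q_\Omega:=[-\Omega,\Omega]\times[0,1]^k$.

In algorithmic statements the delays are rational, of total bit length $L$, and digits of the coordinates are read as needed. An *evaluation* is the computation at one point of $\sigma_{\min}(\widehat D)$, or of $\widehat H$ and its first derivatives, to the accuracy required. Evaluations are the only operations on $n\times n$ matrices.

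We search $G$ by means of the following result, which builds on Lenstra's algorithm [12].

**Theorem 2.1** ([8, 10]). *For fixed $k$, the vertices of the convex hull of the integer points of a bounded rational polyhedron in $\mathbb R^k$ can be listed in time polynomial in the bit length of its defining inequalities.*

**Lemma 2.2.** *Given a closed rational box $Z\subset\mathbb R^{k+1}$, one can compute a finite set $\mathcal E(Z)\subseteq G\cap Z$ with the same convex hull as $G\cap Z$, in time polynomial in $L$ and the bit length of $Z$.*

*Proof.* The set $G\cap Z$ is a finite union of segments whose endpoints lie on facets of $Z$. Write $x_j=\tau_jx_0-\nu_j$ with $\nu\in\mathbb Z^k$. The equation of a facet determines $x_0$, and hence $x$, as a rational affine function of $\nu$. So the points of $G$ on that facet are an affine image of the integer points of a bounded rational polyhedron. Apply Theorem 2.1 to each facet. ∎

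In particular, we can test whether a box meets $G$.

**Lemma 2.3.** *For rational $\xi\ge0$ and $0<\eta<1$, the number $\min\{\rho(\xi),1\}$ can be computed to accuracy $\eta$ with $c(n/\eta)^c$ evaluations, in time polynomial in $n$, $1/\eta$, $L$ and the bit length of $\xi$.*

*Proof.* By (2), only real parts in $[\xi,a+1]$ and points of $G\cap Q_{a+1}$ matter. The functions $\xi'\mapsto\xi'$ and $\xi'\mapsto e^{-\xi'\tau_j}$ are monotone. Bisection therefore splits $[\xi,a+1]$ into at most $cn/\eta$ intervals on each of which $\widehat D(\cdot,x)$ varies by at most $\eta/4$ for all $x$.

Split $Q_{a+1}$ into cubes of side about $\eta/(cn)$, on which $\widehat D(\xi',\cdot)$ varies by at most $\eta/4$, and keep those that meet $G$. Evaluate $\sigma_{\min}(\widehat D)$ to accuracy $\eta/4$ at one point of each product of an interval and a retained cube. Return the minimum of these values and $1$. ∎

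Lemma 2.3 can certify stability. By itself it cannot certify instability, since it does not distinguish $\rho(0)=0$ from a very small positive radius. The next lemma supplies the missing certificate.

For $0<t\le1/(6a)$, put $q:=1-1/(8n)$, $w:=t/(4a)$ and $\tau_0:=1$. Let $i_*$ be the least integer with $q^{i_*}\le w^2$, and define

$$
\Xi_t:=\Big(\{0\}\cup\Big\{\frac{q^i}{w\tau_j}:0\le i\le i_*,\ 0\le j\le k\Big\}\Big)\cap[0,1/w].
$$

This grid has at most $cn\log(1/t)$ points. Its largest point is $1/w\ge a+1$, where $\rho\ge1$.

**Lemma 2.4** (No jumps). *Suppose that $\det D$ has no zero with positive real part. If $\xi'<\xi$ are consecutive points of $\Xi_t$ and $\rho(\xi)\ge t$, then $\rho(\xi')\ge t^3$.*

*Proof.* Suppose first that $\xi'\ge q\xi$. Put $N(s):=D(s)/(2(s+a))$. By (2), $\|N\|\le1$ on the right half-plane. For $\operatorname{Re}s\ge\xi$, the norm $\|N(s)^{-1}\|$ is at most $6$ if $|s|\ge2a$, and at most $6a/t$ otherwise. In both cases it is at most $t^{-2}$.

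The function $U:=-\log|\det N|$ is nonnegative and harmonic on the open right half-plane. As all singular values of $N$ are at most one,

$$
\log\|N^{-1}\|\le U\le n\log\|N^{-1}\|.
$$

By the Poisson representation, $\beta\,U(\beta+\mathrm i\omega)$ is nondecreasing in $\beta>0$. Hence $U(\beta/2+\mathrm i\omega)\le2U(\beta+\mathrm i\omega)$, which gives $\|N(s)^{-1}\|\le t^{-4n}$ for $\operatorname{Re}s\ge\xi/2$.

The three-lines theorem on the strip $\xi/2\le\operatorname{Re}s\le\xi$ now yields

$$
\|N(s)^{-1}\|\le t^{-2(1-\lambda)-4n\lambda}\qquad\text{for }\operatorname{Re}s=(1-\lambda/2)\xi,\quad 0\le\lambda\le1 .
$$

For $\lambda\le1/(4n)$ this is at most $t^{-3}$. Since $\sigma_{\min}(D)\ge\sigma_{\min}(N)$, we obtain $\rho(\xi')\ge\rho(q\xi)\ge t^3$.

Now suppose that $\xi'<q\xi$. Then none of the $k+1$ geometric progressions has terms on both sides of $(\xi',\xi)$. So for each $j$, either $\xi\tau_j\le w$ or $\xi'\tau_j\ge1/w$. For $j=0$ only the first case is possible. Thus $[\xi',\xi]$ has length at most $w$, and each $e^{-\beta\tau_j}$ varies by at most $w$ as $\beta$ runs through it. Therefore $\rho(\xi')\ge t-(1+a)w\ge t/2\ge t^3$. ∎

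---

**Algorithm 1** (Stability). For the powers $t$ of $1/2$ with $t\le1/(6a)$, in decreasing order:

1. For each $\xi\in\Xi_t$, compute $\tilde\rho(\xi)$ within $t^4$ of $\min\{\rho(\xi),1\}$.
2. If $\tilde\rho(0)\ge2t$, return "stable" and the lower bound $r:=t\le\rho(0)$.
3. If consecutive points $\xi'<\xi$ satisfy $\tilde\rho(\xi)\ge2t$ and $\tilde\rho(\xi')\le2t^4$, return "unstable".

---

Step 3 is correct by Lemma 2.4, because its conditions imply $\rho(\xi)\ge t$ and $\rho(\xi')\le3t^4<t^3$.

Now let the system be stable, with a known bound $0<r\le\min\{\rho(0),1\}$. There is a power $h_0$ of $1/2$, with $h_0\ge r/(cn)$, such that $\|\widehat D(0,\cdot)^{-1}\|\le2/r$ on every cube $Z$ of side $h\le h_0$ that meets $G$. Let $\widehat H_Z$ be the first-order Taylor polynomial of $\widehat H$ at the center of $Z$. Then

$$
\|\widehat H-\widehat H_Z\|\le Mh^2/2\quad\text{on }Z,\qquad M:=cn^4r^{-3}.
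$$

The function $\|\widehat H_Z\|$ is convex, so its maximum over $G\cap Z$ is attained in $\mathcal E(Z)$. One evaluation and one use of Lemma 2.2 therefore give a number $v(Z)$ such that, rounding errors included,

$$
\Big|v(Z)-\max_{x\in G\cap Z}\|\widehat H(x)\|\Big|\le Mh^2. \tag{3}
$$

---

**Algorithm 2** ($\mathcal H_\infty$-norm). Given $r$ and $0<\varepsilon<1$:

1. Compute $\gamma_0$ between one quarter and one half of $\max\{\varepsilon,\|H(0)\|\}$. Put $\Omega:=\lceil a+4n^2/\gamma_0\rceil$.
2. Set $h:=h_0$ and divide $Q_\Omega$ into cubes of side $h$.
3. Discard the cubes that miss $G$. Compute $v(Z)$ for the others, and let $v^*$ be the largest value.
4. If $Mh^2\le\varepsilon/2$, return $v^*$.
5. Keep the cubes with $v(Z)\ge v^*-2Mh^2$. Split each into $2^{k+1}$ equal cubes, halve $h$, and go to step 3.

---

**Lemma 2.5.** *Algorithm 2 returns a number within $\varepsilon$ of $\|H\|_\infty$. Every cube kept in step 5 contains a point $x\in G$ with $\|\widehat H(x)\|\ge\|H\|_\infty-5Mh^2$.*

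*Proof.* Let $\gamma$ be the maximum of $\|\widehat H\|$ on $G\cap Q_\Omega$. By (2), the gain is at most $\gamma_0$ at all remaining frequencies. Since $\gamma\ge\|H(0)\|$, we have $0\le\|H\|_\infty-\gamma\le\varepsilon/2$.

By (3), a cube containing a maximizer is never discarded, and $|v^*-\gamma|\le Mh^2$. This proves the first claim. A kept cube contains a point of $G$ with gain at least $\gamma-4Mh^2$, and $Mh^2>\varepsilon/2$ in step 5. This proves the second. ∎

**Remark 2.6.** We have $\partial_j\widehat H=-(C\widehat D^{-1})(\partial_j\widehat D)(\widehat D^{-1}B)$. An evaluation thus uses the same kind of left and right solves as one step of the subspace method in [1]. Here the resulting Hermite data serve at once for all frequency intervals whose lifts pass through $Z$.

## 3 Smoothed Complexity Analysis

We first show that, at a suitable scale, $G$ looks like a small number of parallel affine subspaces. The delays may be arbitrary positive real numbers. Given $0<t_0\le1/(6a)$, put

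$$
t_l:=t_0^{(24k)^l}\quad(l=0,1,\dots),\qquad R:=a+k+1 .
$$

The closed ball $\mathcal B$ of radius $R$ about the origin contains $Q_{a+1}$. A *sheet* is the intersection of $\mathcal B$ with an affine subspace.

**Lemma 3.1.** *There are $t\in\{t_0,\dots,t_k\}$ and a union $\mathcal S$ of at most $(5R)^kt^{-1/4}$ sheets such that $G\cap\mathcal B\subseteq\mathcal S$ and every point of $\mathcal S$ is within $(k+1)t^6$ of $G$. Neither $t$ nor $\mathcal S$ depends on the coordinates of the system.*

*Proof.* Put $\eta_l:=t_l^{1/(4k)}$, so that $\eta_{l+1}=t_l^6$. Let $V_l$ be the span of the elements of $G$ of length at most $\eta_l$. These spaces decrease with $l$, and they all contain $(1,\tau_1,\dots,\tau_k)$. Hence $V_l=V_{l+1}=:V$ for some $l\le k$. Set $t:=t_l$.

The space $V$ has a basis in $G$ whose vectors have length at most $t^6$. By rounding coefficients, every point of $V$ is within $(k+1)t^6/2\le\eta_l/2$ of $G\cap V$.

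If $g\in G$ has distance at most $\eta_l/2$ from $V$, it therefore differs from an element of $G\cap V$ by a vector of $G$ of length at most $\eta_l$. That vector lies in $V_l=V$, so $g\in V$. Thus distinct cosets $g+V$ with $g\in G$ are more than $\eta_l/2$ apart.

Since $\dim V^\perp\le k$, at most $(1+4R/\eta_l)^k\le(5R)^kt^{-1/4}$ of these cosets meet $\mathcal B$. Take $\mathcal S:=(G+V)\cap\mathcal B$. ∎

**Lemma 3.2** (A range that $\rho$ avoids). *Let $t_0\le1/(cn)$ for a sufficiently large $c$, and let $t$ be as in Lemma 3.1. For every $\varphi$-random system over $\mathbb R$ or $\mathbb C$ and every $\xi\ge0$,*

$$
\mathbb P\big(t^4\le\rho(\xi)\le4t\big)\le cn^c\varphi\,t^{1/5}.
$$

*Proof.* By (2) we may assume $\xi\le a+1$. We replace $\rho(\xi)$ by a semialgebraic function of $A=(A_0,\dots,A_k)$, and then distinguish whether its gradient is large or small.

*Part 1: the replacement.* Choose a Taylor polynomial $\chi$ of degree $d\le c(n+\log(1/t))$ with $|\chi(\theta)-e^{-2\pi\mathrm i\theta}|\le t^6$ on $[-R,R]$. Put $\zeta_0:=1$ and $\zeta_j:=e^{-\xi\tau_j}\chi(x_j)$ for $j\ge1$, and define

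$$
P(x,A):=(\xi+2\pi\mathrm ix_0)I-\sum_{j=0}^k\zeta_jA_j,\qquad f(A):=\min_{x\in\mathcal S}\sigma_{\min}(P(x,A)).
$$

Suppose that $t^4\le\rho(\xi)\le4t$. By the maximum principle for $D^{-1}$, the minimum defining $\rho(\xi)$ is attained on the line $\operatorname{Re}s=\xi$. By (2), it is attained at a frequency represented in $G\cap\mathcal B$. Lemma 3.1 then gives $|f(A)-\rho(\xi)|\le cnt^6<t^4$.

It therefore suffices to bound the probability that $0<f\le5t$. The function $f$ is Lipschitz, hence almost surely differentiable at $A$.

*Part 2: large gradient.* Fix all coordinates but one, denoted $y$, and fix $\lambda>0$. We have $f\le\lambda$ exactly when, at some point of some sheet, a leading principal minor of $P^*P-\lambda^2I$ is nonpositive.

For one sheet and one minor, the admissible pairs $(x,y)$ are described by two polynomial inequalities in at most $k+2$ real variables. Their degrees sum to at most $cnd$. By Milnor's theorem [16], a subset of $\mathbb R^\ell$ defined by non-strict polynomial inequalities whose degrees sum to $\Delta$ has at most $(2+\Delta)^\ell$ connected components. Projecting onto the $y$-axis, we see that $\{y:f\le\lambda\}$ is a union of at most

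$$
\beta:=cn^c\,t^{-1/4}\log^{k+2}(1/t)
$$

intervals. A point with $f=\lambda$ and $\partial_yf\ne0$ is a boundary point of this set, so there are at most $2\beta$ such points. The one-dimensional area formula gives

$$
\int|\partial_yf|\,\mathbf 1_{\{0<f\le5t\}}\,dy\le10\beta t .
$$

Multiply by $\varphi$, average over the other coordinates, and sum over the at most $cn^2$ choices of $y$. Markov's inequality yields

$$
\mathbb P\big(0<f\le5t,\ |\nabla f|>\sqrt t\,\big)\le cn^2\varphi\beta\sqrt t\le cn^c\varphi\,t^{1/5}. \tag{4}
$$

*Part 3: small gradient.* Suppose that $f$ is differentiable at $A$ and $0<f(A)\le5t$. Choose a minimizer $x$, write $P=P(x,A)$, and choose unit vectors $u,v$ with $Pv=f(A)u$. Put $X:=vu^*$.

The function $A'\mapsto\|P(x,A')v\|$ dominates $f$, agrees with it at $A$, and is differentiable there. The two derivatives therefore coincide:

$$
df=-\sum_{j=0}^k\operatorname{Re}\operatorname{tr}(\zeta_jX\,dA_j).
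$$

Over $\mathbb C$ this gives $|\nabla f|\ge\|X\|_F=1$, and (4) completes the proof.

Over $\mathbb R$, assume $|\nabla f|\le\sqrt t$, and write $X=X_1+\mathrm iX_2$ with real $X_1,X_2$. Real and imaginary parts of matrices are taken entrywise. For every $j$,

$$
\|(\operatorname{Re}\zeta_j)X_1-(\operatorname{Im}\zeta_j)X_2\|_F\le\sqrt t .
$$

The case $j=0$ gives $\|X_1\|_F\le\sqrt t$, and so $\|X_2\|_F\ge1/2$. Since $|\zeta_j|\le2$, the other cases give $|\operatorname{Im}\zeta_j|\le6\sqrt t$. Hence, for $j\ge1$, $\zeta_j$ is within $c\sqrt t$ of one of the numbers $\pm e^{-\xi\tau_j}$.

Taking real parts in $PX=f(A)uu^*$ gives $\|(\operatorname{Im}P)X_2\|_F\le cn\sqrt t$. As $\operatorname{Im}P=2\pi x_0I-\sum_j(\operatorname{Im}\zeta_j)A_j$, it follows that $|x_0|\le cn\sqrt t$. So one of the $2^k$ real matrices

$$
\xi I-A_0-\sum_{j=1}^k\pm e^{-\xi\tau_j}A_j \tag{5}
$$

has smallest singular value at most $cn\sqrt t$.

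Conditionally on $A_1,\dots,A_k$, each matrix (5) has independent entries with densities at most $\varphi$. If its smallest singular value is at most $\epsilon$, then some column is within $\sqrt n\,\epsilon$ of the span of the others. A unit normal to that span has an entry of modulus at least $1/\sqrt n$. For a given column, the probability is thus at most $2n\varphi\epsilon$. The small-gradient case therefore has probability at most $cn^3\varphi\sqrt t$. Together with (4), this proves the lemma. ∎

We can now prove the first main result.

**Theorem 3.3** (Stability). *Fix $k$, and consider a $\varphi$-random system (1) over $\mathbb R$ or $\mathbb C$.*

**(i)** *For all real delays $\tau_1,\dots,\tau_k>0$ and all $\delta>0$,*

$$
\mathbb P\big(0<\rho(0)\le\delta\big)\le cn^c\varphi\,\delta^{1/(6(24k)^k)}.
$$

**(ii)** *For rational delays, Algorithm 1 never returns a wrong answer. For $0<\vartheta<1$, put $T:=c(n\varphi/\vartheta)^c$. With probability at least $1-\vartheta$, the algorithm stops after at most $T$ evaluations and $(TL)^c$ bit operations, and any bound $r$ that it returns is at least $1/T$.*

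*Proof.* Let $t_0$ and $t$ be as in Lemma 3.2. Let $\mathcal G$ be the event that $\rho(\xi)\notin[t^4,4t]$ for all $\xi\in\Xi_t$. Since the grid is deterministic, a union bound gives

$$
\mathbb P(\mathcal G)\ge1-cn^c\varphi\,t^{1/5}\log(1/t)\ge1-cn^c\varphi\,t_0^{1/6}. \tag{6}
$$

(i) Suppose that $\mathcal G$ holds and the system is stable. At the largest grid point, $\rho\ge1>4t$. If $\rho>4t$ at one grid point, Lemma 2.4 gives $\rho\ge t^3$ at the next smaller one, and $\mathcal G$ improves this to $\rho>4t$. By induction, $\rho(0)>4t>t_k$.

Choose $t_0$ so that $t_k=\delta$, and apply (6). If this $t_0$ is too large for Lemma 3.2, the asserted bound exceeds one for a suitable $c$.

(ii) Correctness was shown in Section 2. Let $t_0$ be the largest admissible power of $1/2$ for which the last error term in (6) is at most $\vartheta$. Then $t$ is a power of $1/2$, and $1/t\le c(n\varphi/\vartheta)^c$.

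On $\mathcal G$, each value computed in round $t$ is either at least $2t$ or at most $2t^4$. The value at the largest grid point is of the first kind. Hence step 2 or step 3 applies, unless the algorithm has stopped earlier. Lemma 2.3 bounds the cost of all rounds up to this one. ∎

To bound the work of Algorithm 2, we show that all nearly optimal frequencies have nearly the same lift. The argument is a continuous analogue of the isolation argument in [4].

**Lemma 3.4.** *Consider a $\varphi$-random system over $\mathbb C$, and let $0<r\le1$ and $\Lambda\ge1$. Outside an event of probability at most $c(n/r)^c\varphi/\Lambda$, the following holds whenever $\rho(0)\ge r$ and $\|H\|_\infty\ge r$. If $0<\eta\le r^2/64$ and the gains at $\omega$ and $\tilde\omega$ are both at least $\|H\|_\infty-\eta$, then*

$$
|\omega-\tilde\omega|+\sum_{j=1}^k\big|e^{-\mathrm i\omega\tau_j}-e^{-\mathrm i\tilde\omega\tau_j}\big|\le c(n/r)^c\Lambda\sqrt\eta .
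$$

*Proof.* Fix all coordinates except one coordinate $y$ of $A_0,\dots,A_k,B$, and write $g(y):=\|H\|_\infty$. Cover $[-1,1]$ by at most $c/r$ intervals $J$ of length $r/8$.

The radius $\rho(0)$ is $1$-Lipschitz in $y$. If it is at least $r$ somewhere on $J$, it is at least $r/2$ on the $r/8$-neighborhood $J^+$ of $J$. On $J^+$, the function $g$ is the supremum of the functions

$$
\psi(y)=\operatorname{Re}\big(u^*H(\mathrm i\omega)v\big),\qquad\omega\in\mathbb R,\quad\|u\|=\|v\|=1.
$$

These satisfy $|\psi'|,|\psi''|\le M_1:=cn^2r^{-3}$. Thus $g(y)+M_1y^2/2$ is convex on $J^+$, and its second derivative is a measure $\mu$ of mass at most $cM_1$. For $y\in J$ and $0<h\le r/8$,

$$
g(y+h)+g(y-h)-2g(y)\le h\,\mu\big((y-h,y+h)\big).
$$

By the Hardy–Littlewood maximal inequality, the right side is at most $\Lambda h^2$ for all such $h$, except for $y$ in a set of length at most $cM_1/\Lambda$. Summing over the intervals and the coordinates gives the stated exceptional probability.

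Assume that we are outside the exceptional event. Let $\psi$ and $\tilde\psi$ belong to $\omega$ and $\tilde\omega$ and to leading singular vectors there. Taylor's theorem gives

$$
g(y+h)\ge g(y)-\eta+h\psi'(y)-M_1h^2/2,\qquad g(y-h)\ge g(y)-\eta-h\tilde\psi'(y)-M_1h^2/2.
$$

Add these inequalities with $h=\sqrt\eta$, and repeat with the roles exchanged. For every coordinate of $A_0,\dots,A_k,B$ we obtain

$$
|\psi'(y)-\tilde\psi'(y)|\le(2+\Lambda+M_1)\sqrt\eta. \tag{7}
$$

Put $z_0:=1$ and $z_j:=e^{-\mathrm i\omega\tau_j}$ for $j\ge1$. Let $W:=vu^*CD(\mathrm i\omega)^{-1}$ and $Y:=D(\mathrm i\omega)^{-1}BW$. Then

$$
d\psi=\operatorname{Re}\sum_{j=0}^k\operatorname{tr}(z_jY\,dA_j)+\operatorname{Re}\operatorname{tr}(W\,dB),\qquad
\mathrm i\omega Y=\sum_{j=0}^kA_j(z_jY)+BW .
$$

Real and imaginary parts are both coordinates. So (7) and the first identity show that $z_jY$ and $W$ differ from their counterparts at $\tilde\omega$ by at most $c(n/r)^c\Lambda\sqrt\eta$. By the second identity, a bound of the same form holds for $\omega Y$.

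Both gains are at least $r/2$. Hence $|\tilde\omega|\le a+8n^2/r$, and

$$
\|Y\|=\|D(\mathrm i\omega)^{-1}Bv\|\,\|u^*CD(\mathrm i\omega)^{-1}\|\ge\frac{r^2}{16n^2}.
$$

The claim now follows from

$$
|z_j-\tilde z_j|\,\|Y\|\le\|z_jY-\tilde z_j\tilde Y\|+\|Y-\tilde Y\|,\qquad
|\omega-\tilde\omega|\,\|Y\|\le\|\omega Y-\tilde\omega\tilde Y\|+|\tilde\omega|\,\|Y-\tilde Y\|.\qquad∎
$$

**Theorem 3.5** (Global $\mathcal H_\infty$-norm). *Fix $k$, and consider a $\varphi$-random system (1) with rational delays. Run Algorithm 1, followed by Algorithm 2 if the answer is "stable". Any value returned is within $\varepsilon$ of $\|H\|_\infty$. For $0<\vartheta<1$ and $T:=c(n\varphi/\vartheta)^c$, the following bounds hold with probability at least $1-\vartheta$, simultaneously for all $0<\varepsilon<1$.*

**(i)** *Over $\mathbb C$, the computation takes at most $T\log(2/\varepsilon)$ evaluations and $(TL\log(2/\varepsilon))^c$ bit operations.*

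**(ii)** *Over $\mathbb R$, it takes at most $T\varepsilon^{-(k+1)/2}$ evaluations and $(TL/\varepsilon)^c$ bit operations.*

*Proof.* Correctness is Lemma 2.5. In this proof $T$ denotes changing bounds of the stated form. By Theorem 3.3, with probability at least $1-\vartheta/3$, Algorithm 1 stops within these bounds and any returned $r$ is at least $1/T$.

Next we bound $\|H(0)\|$ from below. The matrix $D(0)$ is almost surely invertible. Let $b$ be the first column of $B$ and put $b':=D(0)^{-1}b$. Then $\|b'\|\ge\|b\|/a$ and $\mathbb P(\|b\|\le\epsilon)\le2\varphi\epsilon$.

Given $b'$, the real part of $H(0)_{11}$ is a linear form in the coordinates of $C$, with a coefficient of modulus at least $\|b'\|/\sqrt{2n}$. Hence $\mathbb P(\|H(0)\|\le\epsilon^2/a)\le c\sqrt n\,\varphi\epsilon$. So $\|H(0)\|\ge1/T$ with probability at least $1-\vartheta/3$.

On these two events, $\Omega$, $M$ and $1/h_0$ are at most $T$. The box $Q_\Omega$ contains $2\Omega h^{-(k+1)}$ cubes of side $h$, and the last level has $h\ge\sqrt\varepsilon/T$. Summing over the levels gives the evaluation count in (ii).

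For (i), let $r_0\le1$ be a common deterministic lower bound of the form $1/T$ for $r$ and $\|H(0)\|$. Apply Lemma 3.4 with $r_0$, choosing $\Lambda\le T$ so that the exceptional probability is at most $\vartheta/3$.

A level with $5Mh^2>r_0^2/64$ has at most $T$ cubes altogether. At any other level, Lemmas 2.5 and 3.4 show that all kept cubes lie within $Th$ of one point, with $x_1,\dots,x_k$ taken modulo one. So at most $T$ cubes are kept. Each level therefore needs at most $T$ evaluations, and there are at most $c\log(2M/\varepsilon)$ levels.

In both cases the work for one cube is polynomial in $n$, $L$ and $\log(T/\varepsilon)$, by Lemma 2.2. ∎

## 4 Limitations of the Method

The bound of Theorem 3.5(i) cannot hold for every input unless $\mathrm P=\mathrm{NP}$, even if stability is known in advance. Consider

$$
H(s)=\frac{2s^3\,(1+e^{-s\tau_1})}{(s+1)^2(s^4+2s^3+6s^2+2s+1)}\Big(1+\frac{1-s}{1+s}\,e^{-s\tau_2}\Big). \tag{8}
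$$

To realize it, let $v_1$ be the output of the filter $2s^3/(s^4+2s^3+6s^2+2s+1)$, and set

$$
\begin{aligned}
v_2'(t)&=-v_2(t)+v_1(t)+v_1(t-\tau_1),\\
v_3'(t)&=-v_3(t)+v_2(t),\\
y'(t)&=-y(t)+v_2(t)+2v_3(t-\tau_2)-v_2(t-\tau_2).
\end{aligned}
$$

This is a system (1) of order seven with fixed integer matrices, and a fixed rescaling normalizes it. Its characteristic function is $(s+1)^3(s^4+2s^3+6s^2+2s+1)$, so it is stable for all delays.

**Theorem 4.1.** *Given positive rationals $\tau_1,\tau_2,\varepsilon$ in binary, it is NP-hard to compute the $\mathcal H_\infty$-norm of (8) to accuracy $\varepsilon$.*

*Proof.* *Part 1: a congruence.* We use a gap version of the idea of Manders and Adleman [13]. Let $d_1,\dots,d_l$, with $l\ge2$, be positive integers with sum $S$. The NP-complete problem PARTITION asks whether $\sum\pm d_i=0$ for some signs.

Let $\Lambda\ge8$ be a large absolute constant. Let $q_i$ be the least power of the $i$th odd prime with $q_i\ge\Lambda lS$. Choose $r_i$ coprime to $q_i$ with $|r_i/q_i-d_i/(2S)|\le1/q_i$. Put

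$$
b:=\prod_iq_i,\qquad X_0:=\sum_ir_ib/q_i,\qquad U:=b/(\Lambda S).
$$

Then $b$ has polynomial bit length and $b\ge(\Lambda S)^2$. Hence $\sqrt b\le U\le b/\Lambda$.

The number $X_0$ is a unit modulo each odd prime power $q_i$. The solutions of

$$
X^2\equiv X_0^2\pmod b \tag{9}
$$

are therefore $X\equiv\sum\pm r_ib/q_i\pmod b$. Modulo one, $X/b$ is within $U/b$ of $\sum\pm d_i/(2S)$. So a yes-instance has a solution with $|X|\le U$. In a no-instance, all solutions satisfy $|X|\ge(\Lambda/2-1)U>\Lambda U/4$.

*Part 2: the delays.* Put $\tau_2:=2\pi b^4-\pi/2$ and $K:=\tau_2+1$. Let $W$ be an integer within one of $K^2/(\pi b)$. Choose $\tau_1=WK+\lambda$ with $|\lambda|\le2\pi$ and $\tau_1\equiv-2\pi X_0^2/b\pmod{2\pi}$.

For $\omega=1+x>0$, let $\alpha,\beta\in[-\pi,\pi]$ be the residues of $\tau_1\omega$ and $\tau_2\omega+2\arctan\omega$ modulo $2\pi$. A direct calculation gives

$$
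|H(\mathrm i\omega)|^2=\frac{\cos^2(\alpha/2)\cos^2(\beta/2)}{1+\big((\omega-\omega^{-1})/2\big)^6}.
$$

So $1-|H(\mathrm i\omega)|^2$ lies between two positive absolute multiples of $\min\{1,E(\omega)^2\}$, where $E(\omega):=\max\{|\alpha|,|\beta|,|x|^3\}$. All implied constants below are absolute.

Define the integer $X$ by $\tau_2\omega+2\arctan\omega=2\pi(b^4+X)+\beta$. Expanding the arctangent at one gives

$$
Kx=2\pi X+\beta+x^2/2+O(|x|^3). \tag{10}
$$

Suppose that $|x|\le7b/K$ and $|\beta|\le(b/K)^2$. Then (10) implies $Wx^2/2=2\pi X^2/b+O(b^2/K^2)$. Inserting (10) into $\tau_1\omega=\tau_1+WKx+\lambda x$ yields

$$
\alpha\equiv\frac{2\pi(X^2-X_0^2)}{b}+W\beta+O\big(W|x|^3+|x|+b^2/K^2\big)\pmod{2\pi}. \tag{11}
$$

*Part 3: the gap.* In a yes-instance, take a solution of (9) with $|X|\le U$, and the frequency with this $X$ and $\beta=0$. It has $|x|\le7U/K$. By (11) and $U^2\ge b$, we get $\alpha=O(WU^3/K^3)$. Shifting the frequency by $-\alpha/\tau_1$ makes $\alpha$ zero and changes $\beta$ by $O(U^3/K^3)$. Thus $\inf E=O(U^3/K^3)$.

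In a no-instance, suppose that $E(\omega)\le(\Lambda U/(4K))^3$ for some $\omega$. Then (10) gives $|X|\le\Lambda U/4$. By (11), the number $(X^2-X_0^2)/b$ is within $O(b^2/K)=O(b^{-2})$ of an integer. For large $\Lambda$, and hence large $b$, this forces (9), contrary to Part 1.

Consequently there are absolute constants $c_1,c_2>0$ with

$$
1-\|H\|_\infty^2\le c_1(U/K)^6\ \text{ in a yes-instance},\qquad
1-\|H\|_\infty^2\ge c_2\Lambda^6(U/K)^6\ \text{ in a no-instance}.
$$

For a large fixed $\Lambda$, $O(\log b)$ digits of the norm distinguish the two cases. Finally, $\partial H(\mathrm i\omega)/\partial\tau_j$ is uniformly bounded. Rounding the delays to $O(\log b)$ digits therefore preserves the gap. ∎

## 5 Concluding Remarks

For retarded systems with a fixed number of delays, the length of the delays enters the smoothed cost of stability analysis and of global $\mathcal H_\infty$-norm computation only through their digits. The underlying reason is Theorem 3.3(i): stable systems with a very small stability radius are rare, uniformly over all delays.

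These are complexity results. The exponents grow rapidly with $k$, and we make no claim about practical speed. The random model perturbs every entry, so it does not preserve sparsity, although the algorithms are correct for every input on which they stop. We have not proved the $\log(1/\varepsilon)$ bound over $\mathbb R$, and we have not treated neutral or differential-algebraic systems, where arbitrarily high frequencies matter.
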